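# Minimax Regret Bounds for Repeated Stackelberg Games with Knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a leader who repeatedly commits to a mixed strategy over $n$ costly actions, with a budget of $\rho T$ per resource for $T$ rounds. Each follower has $n_F$ actions and one of $K$ types. Celli, Castiglioni and Kroer introduced this problem, and their framework gives regret $\tilde O(\rho^{-1}\sqrt{Tn\log(Kn_F)})$ under full feedback. We determine how far this can be improved. For stochastic inputs and full feedback, the minimax regret is $\Theta(\sqrt{T\min\{K,n\log n_F\}}+\sqrt{T\log(n)/\rho})$. For bandit feedback it is $\sqrt{T\min\{n,Kn_F\}(K+n/\rho)}$, up to a factor $\sqrt{\log(nKn_F)}$. In particular, a single follower whose behavior is completely known can raise the regret of bandits with knapsacks by a factor of about $\sqrt n$. Both rates are attained by best-of-many-worlds algorithms. We also show that the optimal coefficient of non-stationarity is $1+1/\rho$, in place of the known $3+3/\rho$.

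## 1 Introduction

In a repeated Stackelberg game with knapsacks, a leader announces a mixed strategy in every round, and a follower of unknown type best responds. The strategy consumes $m$ limited resources, at prices that are not known in advance. The leader must therefore learn both who the followers are and what the actions cost.

Celli et al. (2022) proposed this model as an application of their primal-dual framework for online learning with knapsacks. The framework has sublinear regret on stochastic inputs and competitive ratio $1/\rho$ on adversarial inputs. It loses at most $3+3/\rho$ per unit of total variation on non-stationary inputs. To apply it, they construct a full-feedback regret minimizer for the leader with regret $O(\sqrt{Tn\log(Kn_F)})$. They treat $\rho$ as a constant, and the range of the primal utilities contributes a further factor $1/\rho$.

The ratio $1/\rho$ is optimal in general (Fikioris and Tardos, 2023). We consider the remaining terms, through two questions:

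- *Which dependence on the game and on the budget is necessary under full feedback?*
- *Does a bound of this form, logarithmic in the follower's parameters, survive under bandit feedback?*

**Full feedback: the two difficulties add.** The minimax stochastic regret is

$$\Theta\Big(\sqrt{T\min\{K,\,n\ln n_F\}}+\sqrt{T\ln(n)/\rho}\Big).$$

The factor $\log n_F$ is necessary, the factor $\log K$ can be removed, and neither is multiplied by a function of the budget. Against adversarial types, the optimal regret without costs is instead $\Theta(\sqrt{T\min\{K,n\ln(n_F(1+K/n))\}})$. For many types, the primal bound of Celli et al. is thus optimal, while the stochastic guarantee derived from it is not.

**Bandit feedback: they multiply.** The second question has a negative answer. Up to a factor $\sqrt{\ln(nKn_F)}$, the minimax stochastic regret is

$$\sqrt{T\,\min\{n,\,Kn_F\}\,\big(K+n/\rho\big)}.$$

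Consider $K=1$ and $n_F=n$. Without a budget there is nothing to learn, and the regret is zero. Without a follower we have an ordinary bandit with knapsacks, with regret $\tilde O(\sqrt{nT/\rho})$. With both, the regret is $\Theta(n\sqrt{T/\rho})$. The follower can force the leader to spread each commitment over many actions, and the total bill then says little about any one price. This construction (Theorem 1) is our main result.

**Best-of-many-worlds guarantees.** Our algorithms keep the adversarial ratio $1/\rho$ and tolerate non-stationarity. Under full feedback they lose $1+1/\rho$ per unit of total variation, and no smaller coefficient is possible.

**Scope.** All bounds are in expectation. The characterizations assume $\rho\le1/8$, $m\le n^{O(1)}$, and $T$ at least polynomial in the other parameters. As in Celli et al., the algorithms can take exponential time. We do not close the logarithmic gap under bandit feedback.

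## 2 Related Work

**Bandits with Knapsacks.** Badanidiyuru et al. (2018) solved the stochastic problem with finitely many arms, and Immorlica et al. (2019) introduced the Lagrangian game on which Celli et al. build. The Stackelberg problem is linear in dimension $K+n$, so the results of Agrawal and Devanur (2016) give bandit regret $\tilde O((K+n)\sqrt T/\rho)$. The non-stationary model is due to Balseiro et al. (2023). They, and Liu et al. (2022), show that linear dependence on such measures of non-stationarity is unavoidable.

**Learning in Stackelberg games.** Balcan et al. (2015) introduced the repeated game without budgets. Bernasconi et al. (2023) obtained $\tilde O(\sqrt T)$ regret under partial feedback by representing a commitment through its payoffs against all types, a representation we reuse.

The closest bounds are those of Personnat et al. (2025), also without budgets. For one follower and observed types, they prove the upper bound $O(\sqrt{T\min\{K,n\log(Kn_FT)\}})$ and the lower bound $\Omega(\sqrt{T\min\{K,n\}})$. For observed actions they obtain $O(K\sqrt T\log T)$. Our results with zero costs close the first gap, and show that the last bound is optimal up to $\log T$ when $K\le n$. Bollini et al. (2026) study unknown follower payoffs, and Fikioris et al. (2026) study commitment against a budgeted learner. Both models differ from ours.

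**Other related work.** Cohen et al. (2017) and Ito et al. (2019) prove lower bounds for combinatorial bandits by running many tasks at once under correlated noise. Theorem 1 uses their idea. Their action set is restricted by definition, whereas our leader may use the whole simplex and must be deterred from doing so. We also need noise that is bounded and has mean of order $\rho$.

Our bandit algorithm combines exponential weights with design-based exploration (Bubeck et al., 2012) and a variant of the thresholding that Celli et al. use in first-price auctions. Theorem 4(b) uses the block argument of Ben-David et al. (2009).

## 3 Preliminaries

**Basic Setup.** The leader has actions $0,1,\dots,n$ with $n\ge2$, and $\mathcal X$ is the simplex over them. The follower has $n_F\ge2$ actions. A *game* consists of a leader matrix $U_L$ with entries in $[0,1]$ and follower matrices $U_1,\dots,U_K$, all known to the leader. Ties are broken in the leader's favor, so the reward against type $k$ is

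$$f^k(x)=\max\big\{x^\top U_Le_b:\ b\in\arg\max\nolimits_{b'}x^\top U_ke_{b'}\big\}.$$

The input of round $t$ is a type $k_t$ and a cost matrix $C_t\in[0,1]^{(n+1)\times m}$. The leader chooses $x_t$ without seeing the input, earns $f_t(x_t)=f^{k_t}(x_t)$, and consumes $c_t(x_t)=C_t^\top x_t$. Action $0$ is void: its rows in $U_L$ and $C_t$ vanish. We write $\varnothing=e_0$.

An algorithm may never consume more than $B=\rho T$ of any resource. Its total reward is $\mathrm{REW}$. Throughout, $\rho\le1/8$ and $B\ge6\ln(m+1)$. Under *full feedback* the leader observes $(k_t,C_t)$ after playing. Under *bandit feedback* it observes only $(f_t(x_t),c_t(x_t))$.

A *mixture* $\xi$ is a distribution over commitments, and functions extend to mixtures by expectation. The follower responds to the sampled commitment. We put

$$s=\min\{n,Kn_F\},\qquad D=K+n/\rho,$$
$$d_S=\min\{K,n\ln n_F\},\qquad d_A=\min\{K,n\ln(n_F(1+K/n))\}.$$

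**Baselines.** *Stochastic* inputs are i.i.d. from an unknown law $\mathcal P$, with means $\bar f$, $\bar C$ and $\bar c$. Let $\mathrm{OPT^{DP}}$ be the best expected reward of an algorithm that knows $\mathcal P$, and let

$$\mathrm{OPT^{LP}}=\sup\{\bar f(\xi):\bar c(\xi)\le\rho\mathbf 1\}.$$

Then $\mathrm{OPT^{DP}}\le T\,\mathrm{OPT^{LP}}$ (Celli et al., 2022, Section 4.2). The *regret* is $\mathrm{OPT^{DP}}-\mathbb E\,\mathrm{REW}$. The *minimax regret* is its value for the worst game, the best algorithm for that game, and the worst $\mathcal P$.

*Non-stationary* inputs are independent with laws $\mathcal P_t$, and the baselines refer to a reference law $\mathcal P$. We write $\delta_t=\|\mathcal P_t-\mathcal P\|_{\rm TV}$ and $\mathcal E=\sum_t\delta_t$.

*Adversarial* inputs are fixed in advance. The baseline $\mathrm{OPT^{FD}}$ is the reward of the best fixed mixture, played until the budget runs out. It is at most $\max_x\sum_tf_t(x)$.

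The following reduction to finitely many commitments is due to Celli et al. (2022, Section 9.2). We add a count that is better for small followers. Omitted proofs are in Appendix A.

**Lemma 1.** *There is a set $\mathcal X^*\ni\varnothing$ of size*

$$N\le\min\left\{\binom{Kn_F^2+n+1}{n},\ n_F^K\binom{Kn_F+n}{n}\right\}$$

*such that every $x\in\mathcal X$ is the barycenter of a mixture $\xi$ on $\mathcal X^*$ with $f^k(\xi)\ge f^k(x)$ for all $k$. In particular, $\ln N=O(s\ln(nKn_F))$.*

Costs are linear, so $\mathrm{OPT^{LP}}$ is attained by a mixture $\xi^*$ on $\mathcal X^*$. Likewise, some $x^*\in\mathcal X^*$ maximizes $\sum_tf_t(x)$.

**Standard tools.** We use the following facts.

- **(T1)** With $d$ experts, outcomes in $[0,1]$ and $\eta\le1/2$, multiplicative weights gains at least $(1-\eta)G-(\ln d)/\eta$ on every prefix, where $G$ is the best total gain. For losses the bound is $(1+\eta)G+(\ln d)/\eta$, with $G$ the smallest total loss (Arora et al., 2012).
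- **(T2)** If $|\eta u_t|\le1$, exponential weights $p_t$ over $d$ experts has regret at most $(\ln d)/\eta+\eta\sum_t\mathbb E_{p_t}[u_t^2]$ on every prefix (Auer et al., 2002).
- **(T3)** Every finite $V\subset\mathbb R^d$ carries a distribution, called a *design*, whose second-moment matrix $\Sigma$ has range $\operatorname{span}V$ and satisfies $v^\top\Sigma^+v\le d$ on $V$ (Kiefer and Wolfowitz, 1960).
- **(T4)** A sum $S$ of independent $[0,1]$ variables with mean $\mu$ satisfies the Chernoff bounds $\Pr[S\ge2\mu+z]\le e^{-z}$ and $\Pr[S\le\mu/2-z]\le e^{-z}$.
- **(T5)** For a $[0,1]$-valued class of pseudo-dimension $d$, the expected uniform deviation of a $t$-sample mean is $O(\sqrt{d/t})$. This is Dudley's entropy bound combined with Haussler (1995).

## 4 Meta-Algorithm

We use the sequential form of the meta-algorithm of Celli et al., with a multiplicative dual as in Badanidiyuru et al. (2018). While $t\le T$ and every resource has at least one unit left:

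1. Multiplicative weights on $\{0,\dots,m\}$, with $\eta=\sqrt{\ln(m+1)/B}$, outputs $\pi_t$. Set $\lambda_t[i]=\pi_t[i]/\rho$ for $i\in[m]$.
2. A primal algorithm sees $\lambda_t$ and chooses $x_t$.
3. Index $i\in[m]$ gains $c_t(x_t)[i]$, and index $0$ gains $\rho$.

Let $\tau$ be the number of rounds played in this way. Afterwards the leader plays $\varnothing$. The event $\{t\le\tau\}$ is determined before round $t$, and $\|\lambda_t\|_1\le1/\rho$. Define

$$L_t(x)=f_t(x)+\langle\lambda_t,\rho\mathbf 1-c_t(x)\rangle,\qquad \bar L_t(x)=\bar f(x)+\langle\lambda_t,\rho\mathbf 1-\bar c(x)\rangle.$$

**Lemma 2.** *Let $R_0=3\sqrt{T\ln(m+1)/\rho}$.*

*(a) If $\mathbb E\sum_{t\le\tau}(\mathrm{OPT^{LP}}-L_t(x_t))\le R$, then $T\,\mathrm{OPT^{LP}}-\mathbb E\,\mathrm{REW}\le R+R_0$.*

*(b) If inputs are adversarial and $\mathbb E\sum_{t\le\tau}(\rho f_t(x^*)-L_t(x_t))\le R$, then $\rho\,\mathrm{OPT^{FD}}-\mathbb E\,\mathrm{REW}\le R+R_0$.*

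Two inequalities will supply comparators. Let $\xi^\rho$ play $\xi$ with probability $\rho$, and $\varnothing$ otherwise. Costs are at most $1$, so

$$L_t(\xi^\rho)\ge\rho f_t(\xi).\tag{1}$$

Let $\mathbb E_t$ denote expectation given the past. Since $f_t-\langle\lambda_t,c_t\rangle\in[-1/\rho,1]$, every mixture $\xi$ determined by the past satisfies

$$\mathbb E_tL_t(\xi)\ge\bar L_t(\xi)-(1+1/\rho)\delta_t,\qquad\text{and}\qquad\bar L_t(\xi^*)\ge\mathrm{OPT^{LP}}.\tag{2}$$

## 5 Regret Bounds for the Bandit Feedback Setting

Both lower bounds in this section hide one good option in each of $r$ blocks of size $q$. We use the argument of Auer et al. (2002), one block at a time. Below, $\theta^{j\to a}$ is $\theta$ with coordinate $j$ replaced by $a$.

**Lemma 3.** *Let $q\ge2$, and let $Q_\theta$, for $\theta\in\{0,\dots,q\}^r$, be laws of a transcript. Let $W_{j,a}\ge0$ be functions of the transcript with $\sum_{a\in[q]}W_{j,a}\le1$ for each $j$. Suppose that, for all $j$ and $\theta$,*

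$$\sum_{a\in[q]}\mathrm{KL}(Q_{\theta^{j\to0}}\,\|\,Q_{\theta^{j\to a}})\le q/8.$$

*Then some $\theta\in[q]^r$ satisfies $\mathbb E_\theta\sum_j(1-W_{j,\theta_j})\ge r/4$.*

We also need bounded noise under which a small discount is hard to detect.

**Lemma 4.** *Let $Z$ be uniform on $[0,1]$, and let $\nu_u$ be the law of $Z-uZ(1-Z)$. For $u,u'\in[0,1/2]$, we have $\mathrm{KL}(\nu_u\|\nu_{u'})\le18(u-u')^2$.*

**Theorem 1.** *Suppose $B\ge C_0n^8$, for a sufficiently large absolute constant $C_0$. There is a game in which every bandit-feedback algorithm has regret*

$$\Omega\Big(\sqrt{T\,n\min\{n,Kn_F\}/\rho}\Big)$$

*on some stochastic input. One resource suffices. The bound holds even if the leader knows the distribution of types and observes each type.*

Think of $r$ targets, each of which can be guarded by any of $q$ contractors. One contractor per target is slightly cheaper. An attack occurs unless all targets are guarded equally. A leader who deters attacks puts weight at most $1/r$ on any contractor, which divides the information about that contractor by $r^2$.

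*Proof.* We proceed in three steps.

**Step 1: the instance.** Let $r=\min\{\lfloor n/2\rfloor,K(n_F-1)\}$ and $q=\lfloor n/r\rfloor\ge2$. Then $qr^2\ge ns/6$. Set

$$\varepsilon=\frac r{36}\sqrt{\frac qB}\le\frac1{36r^3},$$

where the inequality uses $B\ge n^8\ge qr^8$.

The leader has an action $(j,a)$ for each $j\in[r]$ and $a\in[q]$. Any remaining actions are copies of the void action. Put $w_j(x)=\sum_ax[j,a]$ and $w(x)=\sum_jw_j(x)$. Call $x$ *balanced* if $w_j(x)=1/r$ for every $j$.

Divide the targets among $\lceil r/(n_F-1)\rceil\le\min\{r,K\}$ equally likely types, with at most $n_F-1$ targets each. A follower may stay home, with utility $0$. It may also attack one of its targets $j$, with utility $1/r-w_j(x)$. Its other actions have utility $-1$. These functions are linear on the simplex. The matrix $U_L$ equals $1$ when the leader's action is some $(j,a)$ and the follower stays home, and $0$ otherwise.

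A balanced commitment earns $1$. An unbalanced one has $w_j(x)<1/r$ for some $j$, so at least one type attacks and

$$\bar f(x)\le(1-1/r)\,w(x).\tag{3}$$

Costs are independent of types and are indexed by $\theta\in\{0,\dots,q\}^r$. Let $p=2\rho/(1-\varepsilon/3)\le3\rho$. With probability $1-p$, all costs are zero. Otherwise we draw a single uniform $Z\in[0,1]$ and set

$$C_t[(j,a)]=Z-\varepsilon\,\mathbb 1[a=\theta_j]\,Z(1-Z).$$

Let $y(x)=\sum_{j:\theta_j\ne0}x[j,\theta_j]\le w(x)$. Then

$$\bar c(x)=\rho\,\frac{w(x)-\varepsilon y(x)/3}{1-\varepsilon/3}\ \ge\ \rho\Big(w(x)+\frac\varepsilon3\big(w(x)-y(x)\big)\Big).\tag{4}$$

**Step 2: from lost reward to identification.** Fix an algorithm and $\theta\in[q]^r$. Let $\Delta(x)=\frac12-\bar f(x)+\frac{\bar c(x)}{2\rho}$. Expected consumption is at most $\rho T$, so

$$T-\mathbb E\,\mathrm{REW}\ge\mathbb E\sum_{t\le T}\Delta(x_t).\tag{5}$$

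For balanced $x$, (4) gives

$$\Delta(x)\ge\frac\varepsilon6(1-y(x))=\frac\varepsilon{6r}\sum_j(1-r\,x[j,\theta_j])\ge0.$$

For unbalanced $x$, including $\varnothing$, (3) and (4) give

$$\Delta(x)\ge\frac{1-w(x)}2+\frac{w(x)}r\ge\frac1{2r}.$$

Truncate the transcript after the $\lceil T/r^2\rceil$-th unbalanced round, if there is one. Let $W_{j,a}$ be $r/T$ times the sum of $x_t[j,a]$ over the balanced rounds of the truncated transcript. Then $\sum_aW_{j,a}\le1$. On every path,

$$\sum_{t\le T}\Delta(x_t)\ge\frac{\varepsilon T}{6r}\sum_j(1-W_{j,\theta_j}).\tag{6}$$

Indeed, if truncation occurs, the left side is at least $T/(2r^3)\ge\varepsilon T/6$. Otherwise, sum the two bounds on $\Delta$ and use $1/(2r)\ge\varepsilon/6$.

**Step 3: bounding the information.** If $w(x)=0$, the observed cost is zero. Otherwise it is zero with probability $1-p$. With probability $p$ it is $w(x)$ times a draw from $\nu_u$, where $u=\varepsilon y(x)/w(x)$.

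Passing from $\theta^{j\to0}$ to $\theta^{j\to a}$ changes $u$ by $\varepsilon x[j,a]/w(x)$. Types and rewards carry no information about $\theta$. By Lemma 4, the one-round divergences, summed over $a$, are at most

$$18p\varepsilon^2\sum_a\Big(\frac{x[j,a]}{w(x)}\Big)^2.$$

The last sum is at most $1/r^2$ for balanced $x$, and at most $1$ always. The chain rule for the truncated transcript yields

$$\sum_a\mathrm{KL}(Q_{\theta^{j\to0}}\|Q_{\theta^{j\to a}})\le54\rho\varepsilon^2\Big(\frac T{r^2}+\Big\lceil\frac T{r^2}\Big\rceil\Big)\le\frac{162B\varepsilon^2}{r^2}=\frac q8.$$

By Lemma 3, (5) and (6), some $\theta\in[q]^r$ satisfies

$$T-\mathbb E\,\mathrm{REW}\ge\frac{\varepsilon T}{24}=\frac1{864}\sqrt{qr^2T/\rho}.$$

It remains to bound the baseline. The commitment with weight $1/r$ on each $(j,\theta_j)$ earns $1$ and has mean cost $\rho$. Play it while at least one unit of budget is left. Its unstopped total cost $S$ has mean $B$ and variance at most $B$. By Wald's identity,

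$$\mathrm{OPT^{DP}}\ge\frac{\mathbb E\min\{S,B-1\}}\rho\ge\frac{B-1-\sqrt B}\rho\ge T-2\sqrt{T/\rho}.\tag{7}$$

The regret is therefore at least $(\sqrt{ns/6}/864-2)\sqrt{T/\rho}$. This proves the theorem when $ns$ exceeds an absolute constant. For smaller $ns$, use the game of Theorem 4(c), whose bound holds even under full feedback. ∎

The second lower bound concerns learning the types. It also holds if the follower's action is observed.

**Theorem 2.** *If $K\ge4$ and $T\ge nK$, there is a game in which every bandit-feedback algorithm has regret $\Omega(\sqrt{TK\min\{K,n\}})$ on some stochastic input with zero costs.*

One algorithm nearly matches both bounds.

**Theorem 3.** *Suppose $T\ge D\ln(N)/\rho^2$, and let*

$$R=\sqrt{TD\ln N}+R_0+n\ln^2(mnT)/\rho.$$

*There is a bandit-feedback algorithm with the following guarantees.*

- *On stochastic and non-stationary inputs, $T\,\mathrm{OPT^{LP}}-\mathbb E\,\mathrm{REW}=O(R+\mathcal E/\rho)$.*
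- *On adversarial inputs, $\rho\,\mathrm{OPT^{FD}}-\mathbb E\,\mathrm{REW}=O(R/\rho)$.*

The primal algorithm estimates rewards in dimension $K$ and costs in dimension $n$. The priced cost $\langle\lambda_t,c_t(x)\rangle$ may have second moment $1/\rho^2$. We reduce this to $O(1/\rho)$ by replacing a commitment with $\varnothing$ whenever a coarse estimate shows that its priced cost exceeds any possible reward.

**Corollary 1.** *If $m\le n^{O(1)}$ and $T$ exceeds a fixed polynomial in $n,K,n_F,1/\rho$, the minimax regret under bandit feedback is $\Omega(\sqrt{TsD})$ and $O(\sqrt{TsD\ln(nKn_F)})$. For $K=1$ and $n_F=n$, it is $\Theta(n\sqrt{T/\rho})$.*

*Proof.* If $K\le n/\rho$, the lower bound is Theorem 1. Otherwise $s=n$, and it is Theorem 2. The upper bounds follow from Theorem 3 and Lemma 1, which gives $\ln N=O(n)$ in the last case. ∎

## 6 Regret Bounds for the Full Feedback Setting

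**Theorem 4.** *Each of the following holds in some game, for every full-feedback algorithm.*

*(a) If $T\ge K\ge2$, the regret is $\Omega(\sqrt{Td_S})$ on some stochastic input with zero costs.*

*(b) If $T\ge K\ge2$, then $\max_x\sum_tf_t(x)-\mathbb E\,\mathrm{REW}=\Omega(\sqrt{Td_A})$ on some adversarial input with zero costs.*

*(c) If $B\ge C_0\ln n$, the regret is $\Omega(\sqrt{T\ln(n)/\rho})$ on some stochastic input with one type and one resource.*

In (a), a follower with $n_F$ actions can test any of the first $\log_2n_F$ binary digits of a coordinate of the commitment. In (b), the adversary also runs a binary search on each coordinate, which an i.i.d. sequence cannot do.

**Theorem 5.** *There is a full-feedback algorithm with the following guarantees.*

- *On stochastic inputs, $T\,\mathrm{OPT^{LP}}-\mathbb E\,\mathrm{REW}=O\big(\sqrt{Td_S}+\sqrt{T\ln(mn)/\rho}+\ln(mn)/\rho^2\big)$.*
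- *On adversarial inputs, $\rho\,\mathrm{OPT^{FD}}-\mathbb E\,\mathrm{REW}=O(\rho\sqrt{Td_A}+R_0)$.*

*Moreover, there is a regret minimizer for the rewards alone with regret $O(\sqrt{Td_A})$.*

The primal algorithm aggregates three learners, one for each input model. The stochastic learner best responds to $\lambda_t$ using empirical means. Its errors on rewards and on costs then enter separately.

**Corollary 2.** *Under the assumptions of Corollary 1, the minimax regret under full feedback is $\Theta(\sqrt{Td_S}+\sqrt{T\ln(n)/\rho})$. For $K\ge2$, the optimal regret against adversarial types without costs is $\Theta(\sqrt{Td_A})$.*

**Remark 1.** If $K\ge n^2+n\ln n_F$, then $d_A=\Theta(n\ln(Kn_F))$. In this range no primal regret minimizer improves the dependence on the game obtained by Celli et al. Removing $\log K$ from the stochastic bound therefore requires more than a better worst-case primal guarantee.

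## 7 Regret Bounds for the Non-Stationary Input Setting

Celli et al. (2022, Section 8) bound the loss due to non-stationarity by $(3+3/\rho)\mathcal E$. The optimal coefficient is one third of theirs.

**Theorem 6.** *(a) The algorithm of Theorem 5 satisfies*

$$T\,\mathrm{OPT^{LP}}-\mathbb E\,\mathrm{REW}\le(1+1/\rho)\,\mathcal E+O\big(\rho^{-1}\sqrt{T\ln(mN)}\big).$$

*(b) There is a game with two types such that, for each $\delta\in(0,1-\rho]$, some input with $\mathcal E=\delta T$ forces every algorithm to have*

$$\mathrm{OPT^{DP}}-\mathbb E\,\mathrm{REW}\ge\frac{1+\rho}{\rho+\delta}\,\mathcal E-2\sqrt{T/\rho}.$$

Taking $\delta$ small shows that a guarantee $\kappa\mathcal E+o(T)$ is impossible for $\kappa<1+1/\rho$.

## A Omitted Proofs

### A.1 Proofs for Sections 3 and 4

**Proof of Lemma 1.** For each profile $(b_1,\dots,b_K)$, consider the polytope of commitments at which $b_k$ is a best response of type $k$, for every $k$. Let $\mathcal X^*$ collect the vertices of these polytopes. It contains $\varnothing$.

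Given $x$, take the profile played at $x$ and write $x$ as a mixture of vertices of its polytope. At each such vertex $v$, tie-breaking gives $f^k(v)\ge v^\top U_Le_{b_k}$. Averaging proves $f^k(\xi)\ge f^k(x)$.

A vertex is determined by $n$ tight inequalities. All the polytopes together use at most $Kn_F^2+n+1$ hyperplanes. Each of the $n_F^K$ polytopes uses at most $K(n_F-1)+n+1\le Kn_F+n$. This gives both counts. The last claim follows from $\binom{a}{b}\le a^{\min\{b,a-b\}}$. ∎

**Proof of Lemma 2.** By time $\tau$, some dual index has gained at least $B-1$: index $0$ if $\tau=T$, and a depleted resource otherwise. The dual's gain in round $t$ is

$$\rho\big(1+\langle\lambda_t,c_t(x_t)-\rho\mathbf 1\rangle\big)=\rho\big(1+f_t(x_t)-L_t(x_t)\big).$$

By (T1), its total is at least $B-1-2\sqrt{B\ln(m+1)}$. Dividing by $\rho$ gives

$$\mathrm{REW}\ge\sum_{t\le\tau}L_t(x_t)+(T-\tau)-R_0.$$

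Both claims follow, since $\mathrm{OPT^{LP}}\le1$ and $\rho f_t(x^*)\le1$. ∎

### A.2 Proofs for Section 5

**Proof of Lemma 3.** Fix $j$ and the other coordinates of $\theta$. Pinsker's and Jensen's inequalities give

$$\frac1q\sum_a\mathbb E_{\theta^{j\to a}}W_{j,a}\le\frac1q\sum_a\mathbb E_{\theta^{j\to0}}W_{j,a}+\sqrt{\frac1{2q}\cdot\frac q8}\le\frac34.$$

Average over $\theta\in[q]^r$ and sum over $j$. ∎

**Proof of Lemma 4.** The law $\nu_u$ has density $g_u(z)=((1-u)^2+4uz)^{-1/2}$ on $[0,1]$. We have

$$|\partial_u\ln g_u(z)|=\frac{|2z-1+u|}{(1-u)^2+4uz}\le6.$$

Thus $\ell=\ln(g_u/g_{u'})$ satisfies $|\ell|\le6|u-u'|$. Hoeffding's lemma gives $1=\mathbb E_{\nu_u}e^{-\ell}\le\exp(-\mathbb E_{\nu_u}\ell+18(u-u')^2)$. ∎

The next lemma supplies the types for Theorems 2 and 4. Call a closed set $G\subset\mathbb R$ *admissible* if its boundary points lie in $(0,1/n)$ and cut $\mathbb R$ into at most $2\lfloor n_F/2\rfloor$ intervals, alternately inside and outside $G$.

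**Lemma 5.** *Let $U_L[a,b]=1$ if $a\ne0$ and $b$ is odd, and $U_L[a,b]=0$ otherwise. For each $j\in[n-1]$ and admissible $G$, there is a type against which the reward is $(1-x[0])\,\mathbb 1[x[j]\in G]$. If $G$ is a half-line, this type plays action $1$ when $x[j]\in G$, and action $2$ otherwise.*

*Proof.* Take a convex piecewise-affine function of $x[j]$ whose pieces are the given intervals. Make each affine piece the utility of a separate follower action, odd for pieces inside $G$ and even for the others. Make all unused actions strictly dominated. At a boundary point, the tie is resolved in favor of the odd action. ∎

Every point of $(0,1/n)^{n-1}$ is realized by a commitment with $x[0]=0$, by putting the remaining weight on action $n$.

**Proof of Theorem 2.** Let $r=\min\{n-1,\lfloor K/4\rfloor\}$, $q=\lfloor K/(2r)\rfloor\ge2$, and $\varepsilon=\sqrt{q/(20T)}$. Then $r\varepsilon\le1/4$. Fix disjoint closed intervals $J_1,\dots,J_q\subset(0,1/n)$.

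For $(j,a)\in[r]\times[q]$, create a pair of types on coordinate $j$, with the sets $[\min J_a,\infty)$ and $(-\infty,\max J_a]$. Let $b=(1-r\varepsilon)/(rq)$. Draw the pair $(j,a)$ with probability

$$p_{j,a}=\begin{cases}b+\varepsilon\mathbb 1[a=\theta_j],&\theta_j\ne0,\\ b+\varepsilon/q,&\theta_j=0,\end{cases}$$

and then draw one of its two types uniformly. The follower plays action $1$ with probability

$$\frac12+\frac12\sum_{j,a}p_{j,a}\mathbb 1[x[j]\in J_a]\in\Big[\frac12,\frac78\Big].$$

This action determines all feedback.

Passing from $\theta^{j\to0}$ to $\theta^{j\to a}$ changes this probability by $\frac\varepsilon2(\mathbb 1[a=a']-1/q)$ if $x[j]\in J_{a'}$. It changes nothing if $x[j]$ is in no interval. The squared changes therefore sum over $a$ to at most $\varepsilon^2/4$. On $[1/2,7/8]$, Bernoulli divergence is at most ten times the squared difference. The total in Lemma 3 is thus at most $10T\varepsilon^2/4=q/8$.

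Let $W_{j,a}$ be the fraction of rounds with $x_t[j]\in J_a$. Compared with a commitment that hits every $J_{\theta_j}$ and has $x[0]=0$, the algorithm loses at least $\frac{\varepsilon T}2\mathbb E_\theta\sum_j(1-W_{j,\theta_j})$. For some $\theta$, this is at least $\varepsilon rT/8=\Omega(\sqrt{TK\min\{K,n\}})$. ∎

**Proof of Theorem 3.** We specify the primal algorithm and then apply Lemma 2.

**Step 1: the algorithm.** Let $M=\lceil\ln(2mnT)/\rho\rceil$ and $\eta=\sqrt{\ln N/(TD)}$, so that $\eta D\le\rho$. Epoch $\ell=0,1,\dots$ has $2^\ell nM$ rounds. Each of them is independently a *probe* with probability $2^{-\ell}$.

A probe draws $a\in[n]$ uniformly and commits to $\rho e_a+(1-\rho)e_0$. It reveals row $a$ of $C_t$ and has $L_t(x_t)\ge0$. The expected number of probes is $O(nM\ln T)$. At the end of an epoch, let $\hat C[a,i]$ be the sum of the values $C_t[a,i]$ probed in that epoch, divided by $M$ and clipped at $1$. This estimate is used during the next epoch. In epoch $0$, set $\hat C=0$.

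Call $x\in\mathcal X^*$ *awake* in round $t$ if $\langle\lambda_t,\hat C^\top x\rangle\le5$. Let $x^{(t)}=x$ if $x$ is awake, and $x^{(t)}=\varnothing$ otherwise. Extend this notation to mixtures. Define

$$\phi(x)=(f^1(x),\dots,f^K(x)),\qquad\psi(x)=(x[1],\dots,x[n]),\qquad g_t(x)=\langle\lambda_t,c_t(x)\rangle.$$

Then $f_t$ is linear in $\phi$, and $g_t$ is linear in $\psi$.

Maintain exponential weights $p_t$ on $\mathcal X^*$ with rate $\eta$. In a non-probe round, take designs $\mu_\phi,\mu_\psi$ for the two feature maps on the awake commitments. Draw $x_t$ from

$$(1-2\eta D)\,p_t^{(t)}+2\eta K\,\mu_\phi+(2\eta n/\rho)\,\mu_\psi.$$

Let $\Sigma_\phi,\Sigma_\psi$ be the second-moment matrices of the features under this law. Update the weights with

$$\hat u_t(x)=\phi(x^{(t)})^\top\Sigma_\phi^+\phi(x_t)\,f_t(x_t)-\psi(x^{(t)})^\top\Sigma_\psi^+\psi(x_t)\,g_t(x_t).$$

**Step 2: primal regret.** The estimate is unbiased for $f_t(x^{(t)})-g_t(x^{(t)})$. By (T3) and $g_t\le1/\rho$, each of its two terms has absolute value at most $1/(2\eta)$. Hence (T2) applies.

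Let $h_t\le1/\rho$ be the maximum of $\mathbb E_tg_t(x)$ over awake $x$. Then $\mathbb E_t[g_t(x)^2]\le h_t/\rho$ for awake $x$. The sampling law dominates $\frac12p_t^{(t)}$, so

$$\mathbb E_{x\sim p_t}[\hat u_t(x)^2]\le4\,\phi(x_t)^\top\Sigma_\phi^+\phi(x_t)+4\,\psi(x_t)^\top\Sigma_\psi^+\psi(x_t)\,g_t(x_t)^2.$$

The conditional expectation of the right side is at most $4K+4nh_t/\rho\le4D(1+h_t)$. Sampling from the designs loses at most $2\eta D(1+h_t)$ per round. A probe loses at most $2$, because $L_t\le2$. For every fixed mixture $\xi$ on $\mathcal X^*$, we obtain

$$\mathbb E\sum_{t\le\tau}\big(L_t(\xi^{(t)})-L_t(x_t)\big)\le\frac{\ln N}\eta+6\eta D\,\mathbb E\!\!\sum_{\text{non-probe }t\le\tau}\!\!(1+h_t)+O(nM\ln T).\tag{8}$$

**Step 3: stochastic and non-stationary inputs.** Call a round after epoch $0$ *good* if, entrywise,

$$\bar C/2-3\rho/2\le\hat C\le2\bar C+3\rho,$$

and *bad* otherwise.

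Suppose the average of $\delta_t$ over an epoch is at most $\rho$. Its average mean costs are then within $\rho$ of $\bar C$. By (T4) with $z=M\rho$, the next epoch is good except with probability $1/T$. If the average exceeds $\rho$, the length of the next epoch is at most $2/\rho$ times the sum of these $\delta_t$. The expected number of bad rounds is thus at most $2\mathcal E/\rho+1$.

In a good round, awake commitments have $\langle\lambda_t,\bar c(x)\rangle\le13$. Hence $h_t\le13+\delta_t/\rho$. Since $\eta D\le\rho$, the right side of (8) is $O(R+\mathcal E/\rho)$.

Also in a good round, a commitment that is not awake has $\langle\lambda_t,\bar c(x)\rangle>1$, so replacing it by $\varnothing$ increases $\bar L_t$. In a bad round the replacement loses at most $1$, and in epoch $0$ nothing is replaced. Take $\xi=\xi^*$ in (8), and apply (2) and Lemma 2(a).

**Step 4: adversarial inputs.** Take $\xi=(x^*)^\rho$. If $x^*$ is awake, (1) gives $L_t(\xi^{(t)})\ge\rho f_t(x^*)$. Otherwise $\|\lambda_t\|_1>5$, and $L_t(\xi^{(t)})=\rho\|\lambda_t\|_1\ge\rho f_t(x^*)$. Since $h_t\le1/\rho$, the right side of (8) is $O(R/\rho)$. Apply Lemma 2(b). ∎

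### A.3 Proofs for Section 6

**Proof of Theorem 4.** For (a) and (b), consider a finite grid in $(0,1/n)$ labeled by $+$ and $-$, with at most $2\lfloor n_F/2\rfloor$ runs of equal labels. The two label classes lie in disjoint admissible sets. For a given coordinate, Lemma 5 provides a *pair* of types with $f^++f^-\le1$ everywhere. At a grid point with $x[0]=0$, the type matching its label gives reward $1$.

**(a)** Use $2^h$ grid points, where $h=\lfloor\log_2n_F\rfloor$. For each coordinate in $[n-1]$, each of the $h$ bits of the grid index defines a pair. Keep $d=\min\{\lfloor K/2\rfloor,(n-1)h\}=\Omega(d_S)$ pairs. For every $\sigma\in\{\pm1\}^d$, some commitment earns $1$ against all the types $(i,\sigma_i)$.

Let $\varepsilon=\sqrt{d/(6T)}\le1/2$. Draw $i$ uniformly, and then draw the type $(i,\pm)$ with probability $(1\pm\varepsilon\sigma_i)/2$. The optimal mean reward is $(1+\varepsilon)/2$, and

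$$\bar f(x)\le\frac12+\frac\varepsilon{2d}\sum_i\sigma_i\big(f^{i,+}(x)-f^{i,-}(x)\big).$$

Flipping $\sigma_i$ changes the law of the inputs by divergence at most $3T\varepsilon^2/d=1/2$, and hence by total variation at most $1/2$. For uniform $\sigma$, each summand evaluated at $x_t$ therefore has expectation at most $1/2$. The average regret is at least $\varepsilon T/4$.

**(b)** Let $r=\min\{n-1,\lfloor K/2\rfloor\}$ and $h=\lfloor\log_2(1+\lfloor K/(2r)\rfloor)\rfloor$. Then $rh=\Omega(n\ln(1+K/n))$ and $rh\le T$. On each of $r$ coordinates, use $2^h$ grid points and the $2^h-1$ pairs defined by thresholds. This takes at most $K$ types.

Run $h$ blocks of $\lfloor T/(rh)\rfloor$ rounds for each coordinate. In a block, take the pair that splits the surviving grid points in half, and draw its types by independent fair coins. Keep the half favored by the majority. In any leftover rounds, draw fairly from the last pair.

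This sequence does not depend on the algorithm, which earns at most $T/2$ in expectation. The surviving commitment agrees with every majority, and so earns $T/2+\Omega(\sqrt{Trh})$ in expectation. The instance of (a) also gives a lower bound against the best commitment in hindsight. Since $d_A\le d_S+n\ln(1+K/n)$, one of the two games proves the claim.

**(c)** Let the reward be $1-x[0]$, whatever the follower does. Actions in $[n]$ have independent Bernoulli costs with mean $4\rho$, except for a uniformly random action $\theta$ with mean $c^*=4\rho(1-\varepsilon)$.

Let $\mathrm{kl}$ denote Bernoulli divergence. There is an absolute $c_0>0$ with $\mathrm{kl}(3/4,1/n)\ge c_0\ln n$ for all $n\ge2$. Set $\varepsilon^2=c_0\ln n/(16B)$. For large $C_0$ we have $\varepsilon\le1/4$, so $c^*\ge3\rho$.

By (T4), playing $\theta$ while a unit of budget remains spends at least $B-1-Be^{-B/2}\ge B-2$ in expectation. Thus $\mathrm{OPT^{DP}}\ge(B-2)/c^*$.

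For the algorithm, let $S_a=\sum_tx_t[a]$ and $S=\sum_{a\in[n]}S_a=\mathrm{REW}$. Let $Y\le B$ be its spending. Then $\mathbb EY=c^*\mathbb ES+4\rho\varepsilon\,\mathbb E(S-S_\theta)$. The regret is therefore at least $\mathbb EV-1/\rho$, where

$$V=(B-Y)/c^*+\varepsilon(S-S_\theta)\ge0.$$

Let $\hat\theta$ maximize $S_a$ over $a\in[n]$. Each input law has divergence at most $8B\varepsilon^2$ from the law with no cheap action. Convexity and data processing give $\mathrm{kl}(\Pr[\hat\theta=\theta],1/n)\le8B\varepsilon^2$. Hence $\Pr[\hat\theta\ne\theta]\ge1/4$.

Consider the rounds at whose end the running value of $S$ is below $T/64$. Whether a round belongs to this set is decided before its cost is drawn. Their expected spending is thus at most $B/16$, and Markov's inequality gives $\Pr[S<T/64,\ Y>B/2]\le1/8$.

With probability at least $1/8$, then, $\hat\theta\ne\theta$ and either $Y\le B/2$ or $S\ge T/64$. In the first case $V\ge T/8$. In the second, $V\ge\varepsilon S/2\ge\varepsilon T/128$. The average regret is at least $\varepsilon T/1024-1/\rho$, which is $\Omega(\sqrt{T\ln(n)/\rho})$ for large $C_0$. ∎

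**Proof of Theorem 5.** We proceed in three steps.

**Step 1: the algorithm.** For rewards alone, exponential weights on $\mathcal X^*$ has regret $O(\sqrt{T\ln N})$. Online gradient descent on the convex hull of $\{(f^k(x))_k:x\in\mathcal X^*\}$ has regret $O(\sqrt{TK})$, because the diameter is at most $\sqrt K$ and the gradients are unit vectors. By the first count in Lemma 1, $\min\{K,\ln N\}=O(d_A)$. The better of the two learners thus has regret $O(\sqrt{Td_A})$ on every prefix. Let $\zeta_t$ be its mixture.

The primal algorithm combines three learners.

1. The first maximizes $\hat f(x)-\langle\lambda_t,\hat C^\top x\rangle$ over $\mathcal X^*$, where hats denote empirical means of the past inputs. It plays $\varnothing$ in round $1$.
2. The second plays $\zeta_t^\rho$.
3. The third runs exponential weights on $\mathcal X^*$ with utilities $L_t$. Its regret is $O(\sqrt{T\ln N}/\rho)$ on every prefix.

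Combine them by (T1) with $\eta=B^{-1/2}$ and losses $\frac\rho2(1-f_t+\langle\lambda_t,c_t\rangle)\in[0,1]$. The second learner loses at most $\rho$ per round, so the smallest total loss is at most $B$. In expectation, $\sum_{t\le\tau}L_t(x_t)$ therefore falls short of each learner's total by at most

$$\frac2\rho\Big(\eta B+\frac{\ln3}\eta\Big)\le5\sqrt{T/\rho}.$$

The adversarial guarantee follows from the second learner, (1), and Lemma 2(b).

**Step 2: estimation errors.** After $t$ i.i.d. inputs, define

$$\alpha_t=\sup_x|\hat f(x)-\bar f(x)|,\qquad\beta_t=\max_{a,i}\frac{|\hat C[a,i]-\bar C[a,i]|}{\bar C[a,i]+\rho}.$$

Bounding $\alpha_t$ by the $\ell_1$ error of the type frequencies gives $\mathbb E\alpha_t\le\sqrt{K/t}$.

Next, suppose that the functions $k\mapsto f^k(x)$ pseudo-shatter $d\ge n$ types. Whether $f^k(x)$ exceeds a given threshold is determined by the signs of at most $n_F^2$ affine functions of $x$. Any $H\ge n$ affine functions in dimension $n$ have at most $(2eH/n)^n$ sign patterns, zeros included. Hence $2^d\le(2edn_F^2/n)^n$, which gives $d=O(n\ln n_F)$. Together with (T5), this proves $\mathbb E\alpha_t=O(\sqrt{d_S/t})$.

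Each cost entry has variance at most its mean. Bernstein's inequality gives

$$\Pr[\beta_t>u]\le2mn\,e^{-t\rho u^2/3}\qquad(0<u\le1).\tag{9}$$

**Step 3: the stochastic guarantee.** In round $t+1$, write $\lambda=\lambda_{t+1}$. The error in the priced cost of $x$ is at most $\beta_t(\langle\lambda,\bar c(x)\rangle+1)$.

Since $\varnothing$ is available, a true maximizer of $\bar L_{t+1}$ has priced cost at most $1$. For the same reason, the first learner's choice has empirical priced cost at most $1$. If $\beta_t\le1/2$, its true priced cost is then at most $3$. In that case its choice is within $2\alpha_t+6\beta_t$ of $\max_x\bar L_{t+1}(x)\ge\mathrm{OPT^{LP}}$. In all cases it is within $2/\rho$.

By (9), $\mathbb E\min\{\beta_t,1\}=O(\sqrt{\ln(mn)/(\rho t)})$ and $\sum_t\Pr[\beta_t>1/2]=O(\ln(mn)/\rho)$. Sum over $t$ and apply Lemma 2(a). ∎

### A.4 Proofs for Section 7

**Proof of Theorem 6.** **(a)** Through the third learner, the algorithm satisfies

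$$\mathbb E\sum_{t\le\tau}\big(L_t(\xi^*)-L_t(x_t)\big)=O(\sqrt{T\ln N}/\rho).$$

Apply (2) and Lemma 2(a).

**(b)** Take the matrix $U_L$ of Lemma 5. A *good* type always plays action $1$, giving reward $1-x[0]$. A *bad* type always plays action $2$, giving reward $0$. All non-void actions have a common cost in $\{0,1\}$ on one resource.

Under $\mathcal P$, the type is good and the cost is $1$ with probability $\rho$. As in (7), $\mathrm{OPT^{DP}}\ge T-2\sqrt{T/\rho}$.

Obtain each $\mathcal P_t$ by moving mass $\delta$ from (good, cost $0$) to (bad, cost $1$). Then $\mathcal E=\delta T$. Every commitment has mean reward $(1-\delta)(1-x[0])$ and mean cost $(\rho+\delta)(1-x[0])$. Consequently,

$$\mathbb E\,\mathrm{REW}\le\frac{1-\delta}{\rho+\delta}\,B=T-\frac{1+\rho}{\rho+\delta}\,\mathcal E.\qquad∎$$
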